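# The Half-Life of a VASS: Random Scheduling and Fusible Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The termination complexity of a vector addition system with states (VASS) is the length of its longest computation from counters of size $n$. We ask how long a computation can be when the nondeterminism is resolved by coins. A random scheduler fixes a probability for every transition. These probabilities may depend on $n$, but not on the history or the current counters, and the computation stops when the chosen transition would make a counter negative. The *half-life* of the VASS is the largest number of steps that one such scheduler survives with probability at least $1/2$ from every control state.

We prove that every strongly connected terminating VASS has half-life $\Theta(n^{1+f})$ for a *fusible number* $f$, and that every fusible number occurs. The possible exponents therefore form a well-ordered set of type $\varepsilon_0$. If the VASS also has a positive quasi-ranking function and termination complexity $\Theta(n^k)$, the exponent is $2-2^{1-k}$ and is computable in polynomial time. Without this additional assumption, deciding whether the exponent reaches a given rational is NP-complete for binary-encoded updates.

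## 1 Introduction

A VASS is a finite graph whose edges add integer vectors to $d$ non-negative counters. When a program is abstracted into a VASS, its branching conditions are dropped and the resulting choices are handed to an adversary. Brázdil, Chatterjee, Kučera, Novotný, Velan and Zuleger [1] studied the number $\mathcal L(n)$ of steps that this adversary can force from counters of size $n$. For strongly connected terminating VASS with a positive quasi-ranking function, they proved $\mathcal L(n)\in\Theta(n^k)$, where $k$ is the depth of a recursive decomposition.

The computations attaining this bound are delicately balanced. A long stay in one part of the graph has to be cancelled by a matching stay in another. An adversary that tosses coins can achieve this only on average. *How much of the worst case can it still produce, if the biases of its coins are chosen optimally?*

We measure this by the *half-life* $\mathcal H(n)$. It is the largest $N$ for which some assignment of transition probabilities keeps all counters non-negative for $N$ steps with probability at least $1/2$. The counters start at $n$, and the same assignment must work from every control state.

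**Our contribution.** All results concern strongly connected terminating VASS.

*Fusible exponents.* The fusible numbers come from a riddle about measuring time with burning fuses. They are generated from $0$ by the operation $(a+b+1)/2$, applied when $|a-b|<1$. We show that $\mathcal H(n)\in\Theta(n^{1+f})$ for a fusible number $f$. In particular, the half-life is polynomially bounded however fast $\mathcal L$ grows. Conversely, every fusible number arises, already from a VASS with polynomial $\mathcal L$.

*Positive normals.* For the VASS with a positive quasi-ranking function, called type (B) in [1], termination complexity $\Theta(n^k)$ gives half-life $\Theta(n^{2-2^{1-k}})$. Degrees $1,2,3,4,\dots$ thus become exponents $1,\frac32,\frac74,\frac{15}8,\dots$

*Gaps and complexity.* By [1], a non-linear $\mathcal L$ is at least quadratic. The half-life has a gap above every exponent, and these gaps shrink extremely fast. The exponents that follow $1$, $2$ and $3$ are $\frac32$, $\frac{17}8$ and $3+\frac1{1024}$. The exponent is computable in polynomial time for type (B), while its threshold problem is NP-complete in general, with updates in binary.

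**Motivation and illustration.** A natural way to search for slow executions is to replace every nondeterministic choice by a biased coin and tune the biases. The half-life gives the exact order of what this method guarantees.

Consider two states with self-loops $(-1,1,0)$ and $(1,-1,0)$, joined in both directions by transitions $(0,0,-1)$. An adversary switches $n$ times and loops about $n$ times between switches, so $\mathcal L(n)\in\Theta(n^2)$. If a coin switches with probability $1/\Delta$, the length of a stay has mean and standard deviation about $\Delta$. After $n$ switches the imbalance between the first two counters is about $\Delta\sqrt n$, and it must stay below $n$. This suggests $\Delta\approx\sqrt n$ and half-life $\Theta(n^{3/2})$. Theorem 4.2 confirms this, and gives the same answer for the concurrent system in Figure 2 of [1].

**Related work.** *Termination complexity.* Leroux [2] proved that $\mathcal L$ is either polynomially bounded or at least exponential. Zuleger [3] showed that for all strongly connected polynomial VASS the degree is an integer computable in polynomial time. Faster growth is analysed in [4], and arbitrary control graphs in [5]. Our certificates borrow from [3] the idea of balancing each counter on the components of a subgraph that depends on the counter. There, exponents combine by addition. Here they combine by the fuse operation.

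*Probabilistic VASS.* The works [6, 7, 8] analyse VASS with given, constant probabilities and an unrestricted adversary. We follow their convention that a computation stops when a counter would become negative. Quantiles of the termination time are also used in [8]. In our problem the probabilities themselves are optimized for each $n$. Replacing memory by randomness is studied for infinite-horizon objectives in [9]. We know of no earlier work on the half-life.

*Tools.* Fusible numbers were introduced by Erickson, and the facts about them that we use come from [10, 11]. Our entropy arguments rest on standard ideas of Donsker and Varadhan [12] and Csiszár [13]. Bounding fluctuations by perturbing a stationary flow is the method behind thermodynamic uncertainty relations [14].

## 2 Preliminaries

### 2.1 VASS and circulations

A $d$-dimensional VASS is a pair $\mathcal A=(Q,T)$ of finite sets of states and transitions. A transition $t$ has a source $p_t$, a target $q_t$, and an update $\mathbf u_t\in\mathbb Z^d$ written in binary. A *cycle* is a non-empty closed path, not necessarily simple. A path is *executable on credit $n$* if it keeps all counters non-negative when they start at $n$.

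We write $\mathcal L(n)$ for the supremum of the lengths of such paths. The VASS is *terminating* if $\mathcal L(n)$ is always finite, and then no cycle has a non-negative effect. **From now on, $\mathcal A$ is strongly connected and terminating.**

A *flow* is a vector $\nu\in\mathbb R_{\ge0}^T$. We put $|\nu|=\sum_t\nu(t)$ and $\nu(p)=\sum_{p_t=p}\nu(t)$. For a counter $x$ and a set $S\subseteq Q$, let
$$\mathrm{eff}_x(\nu,S)=\sum_{p_t\in S}\nu(t)\,\mathbf u_t(x),\qquad \mathrm{eff}_x(\nu)=\mathrm{eff}_x(\nu,Q).$$
A path is identified with the flow that counts its transitions. A *circulation* is a flow with equal inflow and outflow at every state, or equivalently a non-negative combination of simple cycles. *Components* of a set of transitions are taken ignoring orientation. The components of the support of a circulation are strongly connected.

A *quasi-ranking function* (QRF) is a map $(p,\mathbf v)\mapsto\mathbf c\cdot\mathbf v+w(p)$ with $\mathbf c\ge0$ that every transition either preserves or decreases by at least $1$. It is *positive* if all entries of $\mathbf c$ are positive. If a positive QRF exists, every circulation with non-negative effect has zero effect.

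Let $T_1=T$. Let $T_{j+1}$ consist of the transitions used by some circulation that has non-negative effect and is supported in a single component of $T_j$. By the duality in [1, Section 4], the components of $T_j$ are the arguments of the recursive calls at depth $j$ in Algorithm 1 of that paper. Let $k$ be the last index with $T_k\neq\emptyset$. We use the following results of [1].

- $\mathcal L(n)\in\Theta(n)$ if and only if $k=1$.
- If $\mathcal A$ has a positive QRF, then $\mathcal L(n)\in\Theta(n^k)$.
- Both $k$ and the existence of a positive QRF can be determined in polynomial time.

### 2.2 Half-life of VASS

A *random scheduler* is a map $P\colon T\to[0,1]$ with $\sum_{p_t=p}P(t)=1$ for every state $p$. From each state it generates an infinite random path.

**Definition 2.1.** The scheduler $P$ *survives $N$ steps on credit $n$* if, from every state, the first $N$ transitions of its path are executable on credit $n$ with probability at least $1/2$. The *half-life* $\mathcal H(n)$ is the largest $N$ for which such a scheduler exists.

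Clearly $\mathcal H(n)\in\Omega(n)$ and $\mathcal H(n)\le\mathcal L(n)$. Requiring success from every state would affect $\mathcal L$ only by a constant shift of $n$, because $\mathcal A$ is strongly connected. The value $1/2$ can be replaced by any number in $(0,1)$, which changes only constants in the proofs.

### 2.3 Fusible numbers

The set $\mathcal F$ of *fusible numbers* is the least set that contains $0$ and contains $(a+b+1)/2$ whenever $a,b\in\mathcal F$ and $|a-b|<1$. The same operation generates $1+\mathcal F$ from $1$. Applying it twice to equal arguments turns $b$ into $b+1$. Hence the finite sets defined by $\Phi_0=\{1\}$ and
$$\Phi_{i+1}=\Phi_i\cup\{b+1: b\in\Phi_i\}\cup\left\{\tfrac{1+a+b}2: a,b\in\Phi_i,\ |a-b|<1\right\}$$
are contained in $1+\mathcal F$.

## 3 Half-Life of General VASS

We describe a family of schedulers by orders of magnitude. Informally, transition $t$ is used about $n^{e(t)}$ times, and counter $x$ gains about $n^{a(x,p)}$ in the vicinity of state $p$. Given $e$ and a real $\rho$, let $[p]_\rho$ be the set of states in the component of $p$ in $\{t:e(t)\ge\rho\}$. This set always contains $p$.

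**Definition 3.1.** A *profile* is a pair of maps $e\colon T\to[1,\infty]$ and $a\colon\{1,\dots,d\}\times Q\to[1,\infty]$ with the following property. There are circulations $\mu_\lambda$, one for every real $\lambda>1$, such that $\mu_\lambda$ has support $\{t:e(t)\ge\lambda\}$ and, for all $x$ and $p$, writing $a=a(x,p)$:

- **(P0)** If $t$ joins $p$ and $q$, in either direction, and $e(t)+1>a$, then $a(x,q)=a$.
- **(P1)** If $\lambda\le a$, then $\mathrm{eff}_x(\mu_\lambda,[p]_{\lambda-1})>0$.
- **(P2)** If $a<\lambda\le a+1$, then $\mathrm{eff}_x(\mu_\lambda,[p]_{2\lambda-1-a})=0$.
- **(P3)** Every cycle through $p$ whose transitions all have $e(t)>a+1$ has zero effect on $x$.

The *degree* of the profile is $\max_t e(t)$.

**Theorem 3.2.** *Let $\mathcal A$ be strongly connected and terminating, and let $r=|T|+d|Q|$.*

*(A) If $\mathcal A$ has a profile of degree $s$, then $\mathcal H(n)\in\Omega(n^s)$.*

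*(B) There is a profile with all values in $\Phi_r$ whose degree $s$ satisfies $\mathcal H(n)\in O(n^s)$.*

*Consequently, $\mathcal H(n)\in\Theta(n^s)$ for some $s\in1+\mathcal F$. This number, the* exponent *of $\mathcal A$, is the largest degree of a profile.*

**Intuition.** Suppose a set of states is entered $n^b$ times, and each stay moves $x$ by about $\Delta$. Stays controlled by coins fluctuate by about their mean, so the total variance is about $n^b\Delta^2$. A walk with total drift $n^a$ is likely to survive on credit $n$ only if its total variance is $O(n\cdot n^a)$. So the total movement $n^b\Delta$ is $O(n^{(1+a+b)/2})$. Any larger flow must be balanced inside the set, which is condition (P2).

The proof uses three lemmas, proved in the appendix.

**Lemma 3.3.** *The degree of a profile is finite, and no value of $a$ exceeds it.*

For a scheduler $P$ and a flow $\nu$, define the divergence
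$$K(\nu)=\sum_t\nu(t)\ln\frac{\nu(t)}{\nu(p_t)P(t)}.$$
Let $\kappa(y,z)=y\ln(y/z)-y+z$. Then $K(\nu)$ is the minimum of $\sum_t\kappa(\nu(t),\beta_{p_t}P(t))$ over $\beta\in\mathbb R^Q_{\ge0}$, attained at $\beta_p=\nu(p)$. From $\ln z\le z-1$ we get
$$(\sqrt y-\sqrt z)^2\ \le\ \kappa(y,z)\ \le\ (y-z)^2/z. \tag{1}$$

The next lemma says that likely ruin has a witness of small divergence.

**Lemma 3.4.** *Suppose that, from some state, $P$ decreases $x$ by more than $n$ within $N$ steps with probability $\varepsilon>0$. Then some convex combination $\nu$ of paths of length at most $N$ has $\mathrm{eff}_x(\nu)<-n$ and $K(\nu)\le\ln(1/\varepsilon)$.*

A circulation $\mu$ is *stationary* for $P$ if $\mu(t)=\mu(p_t)P(t)$ for all $t$. A stationary distribution of $P$ gives such a circulation with any prescribed $|\mu|$. We write $\mathrm{cut}(S)$ for the total $\mu$-flow leaving $S$, which equals the flow entering $S$.

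**Lemma 3.5.** *There is a constant $C$, depending only on $\mathcal A$, with the following property. Let $P$ survive $N\ge1$ steps on credit $n\ge1$, and let $\mu$ be stationary with $|\mu|=N$. For a counter $x$ and $S\subseteq Q$, put*
$$G=n(1+\mathrm{cut}(S))+|\mathrm{eff}_x(\mu,S)|.$$

*(a) $\mathrm{eff}_x(\mu,S)\ge-Cn(1+\mathrm{cut}(S))$.*

*(b) If $S'\subseteq S$, then $|\mathrm{eff}_x(\mu,S')|\le C\big(G+\mathrm{cut}(S')+\sqrt{nG\,\mathrm{cut}(S')}\big)$.*

*(c) Every simple cycle inside $S$ with non-zero effect on $x$ contains a transition with $\mu(t)\le CnG$.*

**Proof of Theorem 3.2 (A).** Let $\Lambda$ consist of $1$ and all values of $e$ and $a$. By Lemma 3.3, $\max\Lambda=s<\infty$. Let $\mu_1$ be a circulation with support $T$. For a real parameter $m\ge1$, put
$$\mu=\sum_{\lambda\in\Lambda}m^\lambda\mu_\lambda,\qquad P(t)=\frac{\mu(t)}{\mu(p_t)}.$$
Then $\mu(t)\in\Theta(m^{e(t)})$ and $|\mu|\in\Theta(m^s)$.

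Fix a counter $x$ and a convex combination $\nu$ of paths with $|\nu|\le|\mu|$. Put $E=1+K(\nu)$. We will show that
$$\mathrm{eff}_x(\nu)\ge-C'mE, \tag{2}$$
where $C'$, like all constants in this proof, is independent of $m$ and $\nu$.

This suffices. Take $m=n/(C'(1+\ln 2d))$, with $n$ large. Suppose $x$ becomes negative within $\lfloor|\mu|\rfloor$ steps with probability $\varepsilon>0$. Lemma 3.4 and (2) give $n<C'm(1+\ln(1/\varepsilon))$, so $\varepsilon<1/(2d)$. A union bound over the counters yields $\mathcal H(n)\ge\lfloor|\mu|\rfloor$.

*The density of $\nu$ varies slowly.* Put $\psi_t=\sqrt{\nu(t)/\mu(t)}$ and $\varphi_p=\sqrt{\nu(p)/\mu(p)}$. By (1),
$$\sum_t\mu(t)(\psi_t-\varphi_{p_t})^2\le E. \tag{3}$$
Let $\varphi'<\varphi''$ be consecutive values of $\varphi$, and let $S=\{p:\varphi_p\ge\varphi''\}$. Write $\nu_{\rm out}$ and $\nu_{\rm in}$ for the $\nu$-flow leaving and entering $S$. The triangle inequality and (3) give
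$$\sqrt{\nu_{\rm out}}\ge\varphi''\sqrt{\mathrm{cut}(S)}-\sqrt E,\qquad \sqrt{\nu_{\rm in}}\le\varphi'\sqrt{\mathrm{cut}(S)}+\sqrt E.$$
Since $\nu$ is an average of paths, $\nu_{\rm out}\le\nu_{\rm in}+1$. Hence $\varphi''-\varphi'\le3\sqrt{E/\mathrm{cut}(S)}$.

A transition $t$ crosses the cut of every gap between $\varphi_{p_t}$ and $\varphi_{q_t}$, so these two values differ by $O(\sqrt{E/\mu(t)})$. Together with (3), this shows
$$|\psi_t-\varphi_p|=O\big(\sqrt{E/m^\rho}\big)\quad\text{if } e(t)\ge\rho\text{ and }p_t\in[p]_\rho. \tag{4}$$
Some $\varphi_p$ is at most $1$, because $|\nu|\le|\mu|$. Taking $\rho=1$ in (4), we see that all $\psi_t^2$ and $\varphi_p^2$ are $O(E)$.

*Removing the most frequent transitions.* Let $Z=\{t:e(t)>a(x,p_t)+1\}$. By (P0), $a(x,\cdot)$ has a constant value $a$ on each component of $Z$, and that component is also a component of $\{t:e(t)>a+1\}$. The latter set is the support of a circulation, so the component is strongly connected. By (P3), all its cycles have zero effect on $x$.

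Hence there is $w\colon Q\to\mathbb Z$ such that $v_t=\mathbf u_t(x)+w(p_t)-w(q_t)$ vanishes on $Z$. Replacing $\mathbf u_t(x)$ by $v_t$ preserves the effects of circulations and changes those of paths by $O(1)$. Thus
$$\mathrm{eff}_x(\nu)=O(1)+\sum_{\lambda\in\Lambda}m^\lambda\sum_t\mu_\lambda(t)\,v_t\,\psi_t^2 . \tag{5}$$
The term with $\lambda=1$ is $O(mE)$.

*Estimating the other terms.* Fix $\lambda\in\Lambda$ with $\lambda>1$, and group the transitions by their source. Sources $p$ with $a(x,p)<\lambda-1$ contribute nothing, since their transitions in the support of $\mu_\lambda$ belong to $Z$. To every other state $p$ assign the *block*
$$B=[p]_\rho,\qquad \rho=2\lambda-1-\min(a(x,p),\lambda)\in[\lambda-1,\lambda].$$
By (P0), $\min(a(x,\cdot),\lambda)$ is constant on $[p]_{\lambda-1}$. So the blocks partition these states.

As $\rho\le\lambda$, the restriction of $\mu_\lambda$ to $B$ is a circulation. Put $\omega=\sqrt{E/m^\rho}$. By (4), for any choice of $p\in B$, the contribution of $B$ to (5) is
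$$m^\lambda\big(\varphi_p^2\,\mathrm{eff}_x(\mu_\lambda,B)+O(\varphi_p\omega+\omega^2)\big).$$
Write $a=a(x,p)$. There are two cases, and in each we apply the AM–GM inequality to the mixed term.

- If $\lambda\le a$, the effect is positive by (P1), and $m^\lambda\omega^2=mE$. The contribution is at least $c\,m^\lambda\max_{q\in B}\varphi_q^2-O(mE)$, for a constant $c>0$ common to all blocks and levels.
- If $a<\lambda$, the effect is zero by (P2). Here $m^\lambda\omega=\sqrt{m^a\cdot mE}$ and $m^\lambda\omega^2\le mE$. For any fixed $\eta>0$, the contribution is at least $-\eta\,m^a\varphi_p^2-O(mE)$.

A loss $\eta\,m^a\varphi_p^2$ with $a=1$ is $O(mE)$. If $a>1$, the block of $p$ at level $\lambda=a$ falls under the first case and gains at least $c\,m^a\varphi_p^2$. There are at most $|\Lambda||Q|$ losses, so with $\eta=c/(|\Lambda||Q|)$ the gains cover them. This proves (2). ∎

**Proof of Theorem 3.2 (B).** We show that every infinite set of credits has an infinite subset along which $\mathcal H(n)\in O(n^{s'})$, where $s'$ is the degree of a profile with values in $\Phi_r$. The theorem follows by letting $s$ be the largest degree of such a profile, since then $\mathcal H(n)/n^s$ cannot tend to infinity along any sequence.

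For each large $n$ in the set, take a scheduler surviving $\mathcal H(n)$ steps and a stationary circulation $\mu^n$ with $|\mu^n|=\mathcal H(n)$. Consider the finitely many sequences $\mu^n(t)/n^\lambda$ and $|\mathrm{eff}_x(\mu^n,S)|/n^\lambda$ with $\lambda\in\Phi_{r+1}$. Pass to a subsequence on which each of them is bounded or tends to infinity. All asymptotic notation below refers to this subsequence.

*Constructing the profile.* We assign values at *times* $1=\lambda_1<\lambda_2<\cdots$. At time $\lambda=\lambda_i$ we do the following.

1. For every unassigned $t$ with $\mu^n(t)\in O(n^\lambda)$, set $e(t)=\lambda$.
2. Let $S_\lambda(p)$ be the component of $p$ after deleting the transitions with $e(t)\le\lambda-1$. For every unassigned $(x,p)$ with $|\mathrm{eff}_x(\mu^n,S_\lambda(p))|\in O(n^\lambda)$, set $a(x,p)=\lambda$.
3. Let $V$ consist of $1$ and the values assigned so far. Call the numbers $b+1$ and $(1+a+b)/2$, for $a,b\in V$, *alarms*. Let $\lambda_{i+1}$ be the least alarm above $\lambda_i$. If there is none, put $\lambda_{i+1}=\infty$, set all remaining values to $\infty$, and stop.

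An alarm $(1+a+b)/2$ above $\lambda_i$ exceeds both $a$ and $b$, which forces $|a-b|<1$. The set $V$ grows at most $r$ times, and its $j$-th new element lies in $\Phi_j$. So the construction stops, all finite values lie in $\Phi_r$, and all times lie in $\Phi_{r+1}$.

Transitions leaving $S_\lambda(p)$ have flow $O(n^{\lambda-1})$. Therefore
$$n\big(1+\mathrm{cut}(S_\lambda(p))\big)\in O(n^\lambda). \tag{6}$$
In particular, if $a=a(x,p)$ is finite, Lemma 3.5 applies to $S_a(p)$ with $G\in O(n^a)$.

*Conditions (P0) and (P3).* Both are vacuous unless $a=a(x,p)$ is finite. If $t$ joins $p$ and $q$ and $e(t)+1>a$, then $S_\lambda(p)=S_\lambda(q)$ at all times $\lambda\le a$. So $(x,p)$ and $(x,q)$ are assigned together, which gives (P0).

A cycle as in (P3) lies inside $S_a(p)$. The alarm $a+1$ is one of the times, so every transition of the cycle has $\mu^n(t)/n^{a+1}\to\infty$. By Lemma 3.5(c), all simple cycles in its decomposition have zero effect on $x$.

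*Conditions (P1) and (P2).* Fix $\lambda>1$, and let $\lambda_i<\lambda\le\lambda_{i+1}$. Every assigned value below $\lambda$ is at most $\lambda_i$. The same holds for every alarm below $\lambda$ formed from such values. Call a quantity *small* if its absolute value is $O(n^{\lambda_i})$, and *large* if its ratio to $n^{\lambda_i}$ tends to $+\infty$.

- The flow $\mu^n(t)$ is small if $e(t)<\lambda$, and large otherwise.
- Let $\lambda\le a(x,p)$. The conditions $e(t)+1<\lambda$ and $e(t)+1\le\lambda_i$ are equivalent, so $[p]_{\lambda-1}=S_{\lambda_i}(p)$. The test in step 2 failed at time $\lambda_i$. Lemma 3.5(a) and (6) bound the effect from below by $-O(n^{\lambda_i})$. Hence $\mathrm{eff}_x(\mu^n,[p]_{\lambda-1})$ is large.
- Let $a=a(x,p)<\lambda\le a+1$, and put $\rho=2\lambda-1-a$. Since $\rho>a-1$, we have $[p]_\rho\subseteq S_a(p)$. A transition $t$ leaving $[p]_\rho$ has $e(t)<\rho\le\lambda$ and $(1+a+e(t))/2<\lambda$. So $a$, $e(t)$ and $(1+a+e(t))/2$ are all at most $\lambda_i$. By Lemma 3.5(b), $\mathrm{eff}_x(\mu^n,[p]_\rho)$ is small.

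Let $X\subseteq\mathbb R^T$ be the subspace defined by flow conservation, by vanishing on $\{t:e(t)<\lambda\}$, and by the equations (P2). It does not depend on $n$. The vector $\mu^n$ violates its defining equations by small amounts, so its distance from $X$ is small.

Orthogonal projection onto $X$ therefore keeps the large quantities large. For sufficiently large $n$, the projection is a circulation with the required support that satisfies (P1) and (P2). We take it as $\mu_\lambda$.

Thus $(e,a)$ is a profile. By Lemma 3.3 all its values are finite, and $\mathcal H(n)=|\mu^n|\in O(n^{\max e})$. ∎

## 4 The Possible Exponents

We first state the remaining results and then prove them.

**Theorem 4.1.** *Every $s\in1+\mathcal F$ is the exponent of a strongly connected VASS with polynomially bounded termination complexity.*

**Theorem 4.2.** *Let $\mathcal A$ be strongly connected and terminating.*

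*(A) If $\mathcal A$ has a positive QRF and $\mathcal L(n)\in\Theta(n^k)$, then $\mathcal H(n)\in\Theta(n^{2-2^{1-k}})$.*

*(B) With or without a positive QRF, $\mathcal H$ is linear if and only if $\mathcal L$ is linear. Otherwise $\mathcal H(n)\in\Omega(n^{3/2})$.*

**Theorem 4.3.** *Given a strongly connected terminating VASS with binary updates and a rational $s$, it is NP-complete to decide whether the exponent is at least $s$. Hardness holds for $s=5/2$.*

The set $\mathcal F$ is well-ordered with order type $\varepsilon_0$. For $j\ge8$, its gaps beyond $j$ have length at most $1/F_{\varepsilon_0}(j-7)$, where $F_{\varepsilon_0}$ belongs to the fast-growing hierarchy [10, Theorems 1.1 and 1.2]. The gaps following $0$, $1$ and $2$ have lengths $1/2$, $1/8$ and $1/1024$ [11]. Theorems 3.2 and 4.1 transfer these facts to VASS.

**Corollary 4.4.** *The exponents of strongly connected terminating VASS form a well-ordered set of type $\varepsilon_0$. For these VASS, a half-life outside $O(n^2)$ is in $\Omega(n^{17/8})$, and one outside $O(n^3)$ is in $\Omega(n^{3+1/1024})$. Both bounds are attained. For every integer $j\ge9$, some exponent exceeds $j$ by at most $1/F_{\varepsilon_0}(j-8)$.*

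**Proof of Theorem 4.1.** Take a derivation $s_1=1,s_2,\dots,s_l=s$ in which $s$ is the largest term. For each $i\ge2$ there are $i',i''<i$ with $s_i=(1+s_{i'}+s_{i''})/2$ and $|s_{i'}-s_{i''}|<1$. Hence
$$\max(s_{i'},s_{i''})<s_i<1+\min(s_{i'},s_{i''}). \tag{7}$$

*The VASS.* There is a *hub* $p_1$, with a self-loop $\ell_1$ that decrements a counter $z_1$. For each $i\ge2$ we add counters $y_i,\bar y_i,z_i$, states $p_i,\bar p_i$, and the following transitions:

- a self-loop $\ell_i$ at $p_i$ that moves one unit from $y_i$ to $\bar y_i$;
- a self-loop $\bar\ell_i$ at $\bar p_i$ that moves one unit back;
- four *spokes* joining the hub to $p_i$ and $\bar p_i$ in both directions. The two that leave the hub decrement $z_i$, and the other two have zero update.

The new counters are supplied by earlier loops. We let $\ell_{i'}$ also add $1$ to both $y_i$ and $\bar y_i$, and let $\ell_{i''}$ also add $3$ to $z_i$.

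This VASS is strongly connected. By induction on $i$, the supplies of $z_i$ and $y_i+\bar y_i$ are polynomially bounded. They bound the number and the lengths of the stays in $p_i$ and $\bar p_i$. So $\mathcal L$ is polynomially bounded.

*Upper bound.* Let $\mu$ be as in Lemma 3.5, and apply that lemma with $S=Q$. Part (a) for $z_1$ gives $\mu(\ell_1)\in O(n)$. Assume $\mu(\ell_j)\in O(n^{s_j})$ for $j<i$. Part (a) for $z_i$ bounds the flow on the spokes of $i$ by $O(n^{s_{i''}})$.

The effects of $\mu$ on $y_i$ and $\bar y_i$ are each at least $-Cn$, and they sum to $2\mu(\ell_{i'})$. So $G\in O(n^{s_{i'}})$ for the counter $y_i$. Part (b) with $S'=\{p_i\}$ and $S'=\{\bar p_i\}$ now gives $\mu(\ell_i),\mu(\bar\ell_i)\in O(n^{s_i})$. Hence $|\mu|\in O(n^s)$.

*Lower bound.* Let $e$ be $s_i$ on the loops of $i$, and $s_{i''}$ on its spokes. Let $b(p)$ be the value of $e$ on the spokes at $p$, with $b(p_1)=\infty$. Put
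$$\sigma(z_1)=1,\qquad\sigma(z_i)=s_{i''},\qquad\sigma(y_i)=\sigma(\bar y_i)=s_{i'},$$
and let $a(x,p)=\min(\sigma(x),\,b(p)+1)$. Let $\mu_\lambda$ be the indicator vector of $\{t:e(t)\ge\lambda\}$, which is a circulation.

Call $p$ *central* for $x$ if $b(p)+1>\sigma(x)$. By (7), every transition that changes $x$ has a central source. We check the conditions of Definition 3.1.

A spoke satisfying the premise of (P0) joins two central states, and $a(x,\cdot)=\sigma(x)$ at both.

In (P1), the set $[p]_{\lambda-1}$ contains all central states, and the loop supplying $x$ belongs to the support of $\mu_\lambda$. The effect on $z_i$ is $3-2=1$. The effect on $y_i$ or $\bar y_i$ is also $1$, because $\ell_i$ and $\bar\ell_i$ cancel.

If $p$ is not central, then (P2) and (P3) involve only the state $p$, where $x$ does not change. If $p$ is central, they involve only transitions with $e(t)>\sigma(x)$. Among these, $x$ is changed only by $\ell_i$ and $\bar\ell_i$, and only when $x\in\{y_i,\bar y_i\}$. Both loops have $e=s_i<\sigma(x)+1$, which gives (P3). If they belong to the support of $\mu_\lambda$, then $2\lambda-1-\sigma(x)\le s_{i''}$. The set in (P2) then contains both of $p_i,\bar p_i$ or neither, so the effect is zero.

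This is a profile of degree $s$, and Theorem 3.2(A) applies. ∎

**Proof of Theorem 4.2 (A).** Put $b_j=2-2^{1-j}$, so that $b_0=0$ and $b_{j+1}=1+b_j/2$. Consider any profile.

We first show that $a\equiv1$. Choose $\lambda\in(1,2]$ below all values of $a$ that exceed $1$. By (P0), each counter has either $a(x,\cdot)\equiv1$ or $a(x,\cdot)\ge\lambda$ everywhere. In the first case $\mathrm{eff}_x(\mu_\lambda)=0$ by (P2), and in the second $\mathrm{eff}_x(\mu_\lambda)>0$ by (P1). So $\mu_\lambda$ has non-negative effect, and the positive QRF excludes the second case.

Next we show by induction that $e(t)>b_j$ implies $t\in T_{j+1}$. This is trivial for $j=0$. Let $e(t)>b_{j+1}$, and put $\lambda=\min(e(t),2)$ and $\rho=2\lambda-2$. Then $b_j<\rho\le\lambda$. The restriction of $\mu_\lambda$ to $[p_t]_\rho$ is a circulation that uses $t$, and it has zero effect by (P2). By induction it is supported in one component of $T_{j+1}$, so $t\in T_{j+2}$. As $T_{k+1}=\emptyset$, the degree is at most $b_k$.

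Conversely, put $a\equiv1$, and $e(t)=b_j$ for $t\in T_j\setminus T_{j+1}$. Only (P2) needs checking. If $b_j<\lambda\le b_{j+1}$ with $1\le j<k$, then
$$\{t:e(t)\ge\lambda\}=T_{j+1},\qquad\{t:e(t)\ge2\lambda-2\}=T_j.$$
Let $\mu_\lambda$ be a sum of circulations witnessing membership in $T_{j+1}$, one for each transition. Each witness lies in one component of $T_j$ and has zero effect, so (P2) holds. For $\lambda>b_k$ take $\mu_\lambda=0$. This profile has degree $b_k$. ∎

**Proof of Theorem 4.2 (B).** If $\mathcal L$ is linear, so is $\mathcal H$. Otherwise $T_2\ne\emptyset$, and there is a non-zero circulation $\mu$ with non-negative effect. Let $e$ be $3/2$ on its support and $1$ elsewhere. Let $a(x,\cdot)$ be $3/2$ if $\mathrm{eff}_x(\mu)>0$, and $1$ otherwise.

Take $\mu_\lambda=\mu$ for $\lambda\le3/2$, and $\mu_\lambda=0$ beyond. For $\lambda\le3/2$, all the sets in (P1) and (P2) equal $Q$. So this is a profile of degree $3/2$. ∎

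**Proof of Theorem 4.3.** *Membership.* Guess $e$ and $a$ with values in $2^{-r}\mathbb Z\cap[1,r+1]$, a set that contains $\Phi_r$. Condition (P0) is checked directly. Condition (P3) is checked by computing a potential on the relevant strongly connected component.

The requirements on $\mu_\lambda$ change only when $\lambda$ passes one of the numbers
$$e(t),\quad e(t)+1,\quad a(x,p),\quad a(x,p)+1,\quad \tfrac12\big(1+a(x,p)+e(t)\big).$$
On each of the polynomially many resulting intervals, the existence of $\mu_\lambda$ is a linear programming problem. By Theorem 3.2, a valid guess of degree at least $s$ exists exactly when the exponent is at least $s$.

*Hardness.* We reduce from PARTITION, which asks whether given integers $w_1,\dots,w_h>0$ have a signed sum equal to zero. Take the VASS of Theorem 4.1 for the derivation $1,\frac32,2,\frac52$ with $i'=i''=i-1$. Add counters $x,\bar x$, and replace $\ell_4$ by a ring of $h+1$ stages through fresh states.

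The first stage carries the update of $\ell_4$. For each $j$ there is a further stage of two parallel transitions, adding $(w_j,-w_j)$ or $(-w_j,w_j)$ to $(x,\bar x)$. The VASS remains strongly connected and terminating.

If a zero signed sum exists, a scheduler can always traverse the ring according to it. The new counters then stay within a constant of their initial values. So the exponent is at least that of the original VASS, which is $5/2$.

Otherwise, apply Lemma 3.5 with $S=Q$. Part (a) for $x$ and $\bar x$ gives $G\in O(n)$ for $x$. Choose a transition of largest flow in every stage. The resulting simple cycle has non-zero effect on $x$, and each of its transitions carries at least half of the flow through the ring. By part (c), that flow is $O(n^2)$.

As in the proof of Theorem 4.1, all spokes and all loops with index at most $3$ have flow $O(n^2)$. Part (a) for $\bar y_4$ then gives $\mu(\bar\ell_4)\in O(n^2)$. So the exponent is at most $2$. ∎

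**Schedulers with bounded memory.** A scheduler with $M$ memory states is a random scheduler for the VASS on $Q\times\{1,\dots,M\}$ that allows all memory updates. This VASS is strongly connected, has the same $\mathcal L$, and inherits any positive QRF. So for every fixed $M$, with survival required from all memory states, the exponent again lies in $1+\mathcal F$. For type (B) it remains $2-2^{1-k}$.

## 5 Conclusions

For strongly connected terminating VASS, optimally biased coins replace the integer degrees of worst-case analysis by fusible numbers. For type (B), the recursion depth of [1] determines both quantities. Exponents of $2$ and above occur only for VASS without a positive QRF.

We have not treated schedulers that may choose their initial state, or that resample when a transition is disabled. Another open question is how the half-life approaches $\mathcal L(n)$ when the memory is allowed to grow with $n$.

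# Technical Appendix

## A Proof of Lemma 3.3

Suppose $e(t)=\infty$, and let $p=p_t$. Choose $\lambda>2$ such that $\lambda-1$ exceeds all finite values of $e$. Then $[p]_{\lambda-1}$ is the component of $p$ in the support of $\mu_\lambda$. Let $\nu$ be the restriction of $\mu_\lambda$ to this strongly connected component.

If $a(x,p)=\infty$, then $\mathrm{eff}_x(\nu)>0$ by (P1). Otherwise every cycle in the support of $\nu$ has zero effect on $x$, by (P3). So a sufficiently close rational circulation with the same support has non-negative effect. By Euler's theorem, an integer multiple of it is a single cycle. This contradicts termination.

Hence the degree is finite. For every $\lambda$ above the degree we have $\mu_\lambda=0$, and (P1) forces $a(x,p)<\lambda$. ∎

## B Proof of Lemma 3.4

Consider the paths from the given state that have positive probability and length at most $N$. Let $\Omega$ contain those whose effect on $x$ first falls below $-n$ at their last step. Write $P(\pi)$ for the probability of a path, so that $\sum_{\pi\in\Omega}P(\pi)=\varepsilon$. Put
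$$\nu=\sum_{\pi\in\Omega}\frac{P(\pi)}{\varepsilon}\,\pi.$$
Then $\mathrm{eff}_x(\nu)<-n$.

Let $P'$ be a scheduler with $P'(t)=\nu(t)/\nu(p_t)$ whenever $\nu(p_t)>0$. No path of $\Omega$ is a prefix of another, so $\sum_{\pi\in\Omega}P'(\pi)\le1$. By Jensen's inequality,
$$K(\nu)=\sum_{\pi\in\Omega}\frac{P(\pi)}{\varepsilon}\ln\frac{P'(\pi)}{P(\pi)}\le\ln\sum_{\pi\in\Omega}\frac{P'(\pi)}{\varepsilon}\le\ln\frac1\varepsilon.\qquad∎$$

## C Proof of Lemma 3.5

All constants in this proof depend only on $\mathcal A$. We first show that every circulation $\nu$ with $|\nu|\le2N$ satisfies
$$\mathrm{eff}_x(\nu)\ge-O\big(n(1+K(\nu))\big). \tag{8}$$

Let $W\ge1$ bound the absolute values of all updates, and let $X_i$ be the effect on $x$ of the first $i$ random transitions. Put $\tau_0=0$, and let $\tau_{j+1}$ be the first $i>\tau_j$ with $X_i<X_{\tau_j}-n$. Since $P$ survives from every state, the strong Markov property gives $\Pr[\tau_j\le N]\le2^{-j}$.

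We have $X_i\ge-j(n+W)$ for $i\le\tau_j$. Hence $\Pr[X_N<-j(n+W)]\le2^{-j}$. With $\theta=1/(2(n+W))$, it follows that for every initial distribution
$$\mathbb E\exp(-\theta X_N)\le1+\sum_{j\ge0}2^{-j}\exp\!\big(\tfrac{j+1}2\big)<11 .$$

We may assume $\nu\ne0$ and $K(\nu)<\infty$. Let $P'(t)=\nu(t)/\nu(p_t)$ wherever $\nu(p_t)>0$, and start both $P$ and $P'$ in the distribution $p\mapsto\nu(p)/|\nu|$. Under $P'$, each step uses $t$ with probability $\nu(t)/|\nu|$. For the random path $\pi$ of length $N$, Jensen's inequality gives
$$\frac N{|\nu|}\big(-\theta\,\mathrm{eff}_x(\nu)-K(\nu)\big)=\mathbb E'\ln\Big(\exp(-\theta X_N)\frac{P(\pi)}{P'(\pi)}\Big)\le\ln11 .$$
This proves (8).

To estimate divergences, take $\beta_p=\alpha_p\mu(p)$ in the characterization of $K$ as a minimum. By (1), for every $\alpha\in\mathbb R_{\ge0}^Q$,
$$K(\nu)\le\sum_t\frac{(\nu(t)-\alpha_{p_t}\mu(t))^2}{\alpha_{p_t}\mu(t)}, \tag{9}$$
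where $0/0=0$.

Fix a decomposition of $\mu$ into weighted simple cycles. For $R\subseteq Q$, let $\mu_R$ be the sum of the cycles inside $R$. Any other cycle that meets $R$ also leaves it. So $0\le\mu(t)-\mu_R(t)\le\mathrm{cut}(R)$ whenever $p_t\in R$. Consequently,
$$\mathrm{eff}_x(\mu_R)=\mathrm{eff}_x(\mu,R)+O(\mathrm{cut}(R)),\qquad\sum_{p_t\in R}\frac{(\mu(t)-\mu_R(t))^2}{\mu(t)}=O(\mathrm{cut}(R)). \tag{10}$$

**Part (a).** Take $\nu=\mu_S$ and $\alpha=\mathbf 1_S$. By (9) and (10), $K(\nu)=O(\mathrm{cut}(S))$. Now apply (8) and (10).

**Part (b).** For $0<\delta\le1/2$, take $\nu=\mu_S\pm\delta\mu_{S'}$ and $\alpha=\mathbf 1_S\pm\delta\mathbf 1_{S'}$. Since $\mu_{S'}\le\mu_S$, both choices give circulations with $|\nu|\le2N$. By (9) and (10), $K(\nu)=O(\mathrm{cut}(S)+\delta^2\mathrm{cut}(S'))$. Applying (8) with both signs gives
$$\delta\,|\mathrm{eff}_x(\mu_{S'})|=O\big(G+n\delta^2\,\mathrm{cut}(S')\big).$$
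Choose $\delta=1/2$ if $n\,\mathrm{cut}(S')\le4G$, and $\delta=\sqrt{G/(n\,\mathrm{cut}(S'))}$ otherwise. Then
$$|\mathrm{eff}_x(\mu_{S'})|=O\big(G+\sqrt{nG\,\mathrm{cut}(S')}\big),$$
and (10) completes the estimate.

**Part (c).** Let $\gamma$ be the cycle, and let $g$ be the least value of $\mu$ on it. If $g\le4G$, we are done. Otherwise $\mathrm{cut}(S)\le G<g/4$, so $\mu_S\ge3g/4$ on $\gamma$.

Put $\xi=\sqrt{gG/n}\le g/2$. Then $\nu=\mu_S\pm\xi\gamma$ are circulations bounded by $2\mu$. With $\alpha=\mathbf 1_S$, (9) and (10) give $K(\nu)=O(\mathrm{cut}(S)+\xi^2/g)$. The effect of $\gamma$ on $x$ is a non-zero integer, so (8) with the appropriate sign yields
$$\xi=O(G+n\xi^2/g)=O(G).$$
Squaring gives $g=O(nG)$. ∎
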